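# ON THE CLOSED LOOP USE OF DISCRETE TIME FEEDBACKS IN STOCHASTIC OPTIMAL CONTROL: THE ROLE OF THE CURVATURE OF THE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming, applied to the Euler discretization of a stochastic control problem, produces optimal feedbacks. We ask whether they become optimal, as the time step vanishes, when they are fed with the state of the original diffusion. The answer can be negative for $C^\infty$ data. In a planar example with uncontrolled noise, started on a parabola, the loss is at least $1/3$ for every time step. Every smooth bounded noise with a curved local first integral yields, after controlling its intensity and adding three noiseless variables, a problem in which the failure occurs on an open set of initial states. In the other direction, for data with three bounded derivatives and without ellipticity or convexity, we prove that the Euler feedbacks are asymptotically optimal if the Milstein coefficients lie in the span of the noise fields and of their first Lie brackets. When that span is involutive and of constant rank, the condition characterizes the noises for which no such failure can occur. Under the same regularity, the feedbacks of the Milstein scheme without Lévy areas are always asymptotically optimal.

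## 1. Introduction

A common way of solving a stochastic optimal control problem has three stages. The state equation is replaced by its Euler scheme, the Dynamic Programming Principle (DPP) is used to compute an optimal feedback for the scheme, and this feedback is applied to the real system, whose state is measured at the grid times. The present article concerns the third stage.

Bonnans, Gianatti and Silva [3] analysed the first two stages without ellipticity or convexity. They proved that discrete optimal feedbacks exist, that the discrete value functions converge, and that the discrete optimal controls form a minimizing sequence for the continuous problem. In this last statement the feedback is evaluated along the *Euler* trajectory, and the resulting process is inserted in the stochastic differential equation (SDE). A controller who observes the real system evaluates it along the *true* trajectory. Since the feedback is in general discontinuous and depends on the time step $h$, the two controls need not be close. The obvious estimate is critical: the two transitions differ by a centered term of order $h$, the value functions are Lipschitz continuous, and there are $T/h$ steps.

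Much of the literature addresses other errors. In the estimates of Krylov [14] and of Jakobsen, Picarelli and Reisinger [10] for piecewise constant policies, and in the near optimality results of Bayraktar and Kara [1], the discrete problem is built on the transitions of the diffusion itself. Error bounds for the values of discretized problems are given in [2, 11, 18], and discretization errors in regularized reinforcement learning are studied in [17]. For general discrete time models, Kara and Yüksel [12] showed that weak convergence of the transition kernels does not make optimal policies robust. For deterministic systems, sampling is the classical way of implementing a discontinuous feedback [6], and the local Euler error, of order $h^2$, is harmless. To our knowledge, it was not known whether Euler feedbacks are asymptotically optimal for degenerate diffusions with smooth data.

We show that they need not be, for a geometric reason. If the noise is tangent to a curved hypersurface, the Euler scheme leaves the hypersurface by a random amount of order $h$ at each step. If the value function has a concave kink there, the discrete controller is willing to pay an amount of order $h$ to wait for this displacement. In the real system the displacement never comes, and the payment is repeated at every step. Theorem 3.1 gives an explicit example with affine dynamics, uncontrolled noise and a convex control set, for initial states on a parabola. Theorem 3.3 starts from an arbitrary smooth bounded noise having a curved local first integral. By controlling its intensity and adding three noiseless variables, it produces a problem with bounded smooth data in which *every* Euler optimal feedback fails on an *open* set of initial states.

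For data with three bounded derivatives, we then show that the value function is differentiable in the directions of the noise and of its first Lie brackets, at almost every time along every admissible trajectory (Theorem 4.2). Two consequences are drawn in Theorem 5.2. The Euler feedbacks are asymptotically optimal whenever these directions contain the Milstein coefficients. Moreover, adding to the scheme one explicit term, quadratic in the Brownian increment, restores asymptotic optimality for every noise. Corollary 5.4 shows that the first condition is necessary and sufficient when the noise fields and their first brackets span an involutive distribution of constant rank. For a nonvanishing scalar noise it says that the integral curves are straight. We do not obtain rates, and we do not decide the case in which the Milstein coefficients are reached only by longer brackets.

Section 2 contains the setting and some standard estimates, whose proofs are in the Appendix. The counterexamples occupy Section 3, the differentiability result Section 4, and the convergence results Section 5.

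## 2. Preliminaries

### 2.1. Continuous time problem

Let $W$ be an $m$-dimensional Brownian motion and let $U_{ad}\subset\mathbb R^r$ be compact and non-empty. We write $\mathcal U^s_{ad}$ for the set of $U_{ad}$-valued processes on $[s,T]$ that are progressively measurable for the filtration of the increments of $W$ after time $s$. For $u\in\mathcal U^s_{ad}$ and $x\in\mathbb R^n$, the state $y=y_u^{s,x}$ solves

$$
dy(t)=f(t,y(t),u(t))\,dt+\sigma(t,y(t),u(t))\,dW(t),\qquad y(s)=x. \tag{2.1}
$$

The cost and the value function are

$$
J^{s,x}(u):=\mathbb E\Big[\int_s^T\ell(t,y(t),u(t))\,dt+g(y(T))\Big],\qquad V(s,x):=\inf_{u\in\mathcal U^s_{ad}}J^{s,x}(u).
$$

Let $\sigma_1,\dots,\sigma_m$ be the columns of $\sigma$. The *Milstein coefficients* $(D_y\sigma_j)\sigma_i$ give rise to the vectors

$$
S_{ij}:=\tfrac12\big((D_y\sigma_j)\sigma_i+(D_y\sigma_i)\sigma_j\big),\qquad B_{ij}:=(D_y\sigma_j)\sigma_i-(D_y\sigma_i)\sigma_j=[\sigma_i,\sigma_j],
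$$

which are functions of $(t,y,u)$. We also set

$$
H(t,y):=\operatorname{span}\{\sigma_i(t,y,u):\ 1\le i\le m,\ u\in U_{ad}\}.
$$

### 2.2. Discrete time problems and closed loop controls

Let $h=T/N$, $t_k=kh$ and $\Delta W_{k+1}=W(t_{k+1})-W(t_k)$. For $\vartheta\in\{0,1\}$ consider the transition

$$
\Phi_k(y,u):=y+hf+\sigma\Delta W_{k+1}+\frac\vartheta2\sum_{i,j}S_{ij}\big(\Delta W^i_{k+1}\Delta W^j_{k+1}-h\delta_{ij}\big), \tag{2.2}
$$

where the coefficients are evaluated at $(t_k,y,u)$. The choice $\vartheta=0$ is the *Euler scheme* of [3]. We call $\vartheta=1$ the *corrected scheme*. It is the Milstein scheme with the Lévy areas omitted, used for another purpose in [9].

The discrete value functions are given by $V^h_N:=g$ and

$$
V^h_k(y):=\min_{u\in U_{ad}}\big\{h\ell(t_k,y,u)+\mathbb E\,V^h_{k+1}(\Phi_k(y,u))\big\}. \tag{2.3}
$$

An *optimal feedback* is a family of Borel maps $\bar u^k:\mathbb R^n\to U_{ad}$ attaining the minimum in (2.3). Under the assumptions below such maps exist, and $V^h_k$ is the infimum of the discrete cost over adapted controls (see [3], Thm. 3.4 and Prop. 3.6, and the Appendix).

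Given an optimal feedback and an initial state $x$, the *closed loop control* $u^h\in\mathcal U^0_{ad}$ and its state $y^h:=y^{0,x}_{u^h}$ are defined, one interval after another, by

$$
u^h(t):=\bar u^k\big(y^h(t_k)\big),\qquad t\in[t_k,t_{k+1}). \tag{2.4}
$$

Thus $y^h$ solves the SDE (2.1).

**Definition 2.1.** A scheme is *consistent in closed loop at $x$* if $J^{0,x}(u^h)\to V(0,x)$ as $h\to0$, for every choice of optimal feedbacks.

### 2.3. Assumptions

Except in Section 3.1, we work under the following hypothesis.

**(A)** The maps $f,\sigma,\ell,g$ are of class $C^3$. Together with their derivatives up to order three, they are bounded for $(t,y,u)\in[0,T]\times\mathbb R^n\times\operatorname{conv}U_{ad}$.

It implies the hypotheses (H1)–(H4) of [3]. The letter $C$ denotes constants independent of $h$, which may change from line to line.

### 2.4. Estimates on the value functions

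A function $w$ is *$C$-semiconcave* if $w-C|\cdot|^2$ is concave. Its superdifferential

$$
D^+w(y)=\{p:\ w(y')\le w(y)+p\cdot(y'-y)+C|y'-y|^2\ \text{ for all }y'\}
$$

is then non-empty and compact [4]. The notation $D^+V(t,y)$ always refers to the space variable.

**Lemma 2.2.** *Assume* **(A)** *and let $\vartheta\in\{0,1\}$.*

(i) *The functions $V^h_k$ and $V(t,\cdot)$ are $C$-Lipschitz and $C$-semiconcave, uniformly in $h$, $k$ and $t$.*

(ii) *$\max_k|V^h_k-V(t_k,\cdot)|\to0$ locally uniformly as $h\to0$.*

(iii) *$|V(t,y)-V(s,y)|\le C|t-s|$.*

*Proof.* This is postponed to the Appendix. $\square$

Passing to the limit in the inequality that defines $D^+$, we see that the graph of $D^+V$ is closed, and that

$$
(t_k,y_h)\to(t,y),\quad q_h\in D^+V^h_k(y_h)\quad\Longrightarrow\quad\operatorname{dist}\big(q_h,D^+V(t,y)\big)\to0\quad\text{as }h\to0. \tag{2.5}
$$

## 3. Failure of the Euler feedback

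In this section $\vartheta=0$.

### 3.1. An example with uncontrolled noise

Take $n=2$, $m=1$, $T=1$, $\beta=40$ and $U_{ad}=\{u\in\mathbb R^2:\ u_1,u_2\ge0,\ u_1+u_2\le1\}$. Let $G$ be a $C^\infty$ convex function with $G(r)=|r|$ for $|r|\ge1/8$. Note that $|r|\le G(r)\le\max\{|r|,1/8\}$. The problem is

$$
\begin{aligned}
&dy_1=dW,\qquad dy_2=\big(1-\beta(u_1-u_2)\big)dt+2y_1\,dW,\\
&\ell(u)=\beta(u_1+u_2)+\tfrac12(1-u_1-u_2),\qquad g(y)=-G(y_1^2-y_2).
\end{aligned} \tag{3.1}
$$

The coefficients and the running cost are affine, $\nabla g$ grows linearly, and $D^2g\le2I$. The data are unbounded, but they satisfy (H1)–(H4) of [3].

**Theorem 3.1.** *Consider problem (3.1) with an initial state satisfying $x_2=x_1^2$. For every $N\ge1$ and every optimal feedback of the Euler scheme,*

$$
J^{0,x}(u^h)\ge V(0,x)+\tfrac13 .
$$

*Proof.* Set $\zeta:=y_1^2-y_2$. For the SDE and for the scheme we have, respectively,

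$$
d\zeta=\beta(u_1-u_2)\,dt,\qquad \zeta_{k+1}=\zeta_k+h\beta(u_1-u_2)+h\xi_{k+1}, \tag{3.2}
$$

where $\xi_{k+1}:=|\Delta W_{k+1}|^2/h-1$. A variable $\xi$ with this law satisfies

$$
\mathbb E\xi=0,\qquad \mathbb E\xi^2=2,\qquad \mathbb E|\xi|=\frac{4}{\sqrt{2\pi e}}>0.96,\qquad \mathbb Ee^{\lambda\xi}=\frac{e^{-\lambda}}{\sqrt{1-2\lambda}}\le2\quad(|\lambda|\le\tfrac14).
$$

By induction, $V^h_k(y)=-h\,v_k(\zeta/h)$, where the functions $v_k$ are convex, $v_N(r)=G(hr)/h$, and

$$
v_k(r)=\max_{u\in U_{ad}}\big\{\mathbb E\,v_{k+1}\big(r+\beta(u_1-u_2)+\xi\big)-\ell(u)\big\}. \tag{3.3}
$$

The expression in braces is convex in $u$, so its maximum is attained at a vertex of $U_{ad}$.

Define $\psi(r,a):=8\log\big(e^{r/8}+e^{-r/8}+e^{a/8}\big)$ and $a_k:=(3t_k-2)/(8h)$, so that $a_{k+1}=a_k+3/8$. We claim that

$$
|r|\le v_k(r)\le\psi(r,a_k). \tag{3.4}
$$

This holds for $k=N$, since $a_N=1/(8h)$. The lower bound propagates by Jensen's inequality, if we choose $u=(1,0)$ for $r\ge0$ and $u=(0,1)$ otherwise.

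For the upper bound we examine the three vertices. Since $0\le\psi_a\le1$ and $\psi_{rr}\le1/8$,

$$
\mathbb E\,\psi(r+\xi,a+\tfrac38)-\tfrac12\le\psi(r,a),
$$

which settles $u=0$. Next write $\psi(r,a)=r+8\log\big(1+e^{-r/4}+e^{(a-r)/8}\big)$. Both $\mathbb Ee^{-(\beta\pm\xi)/4}$ and $\mathbb Ee^{(3/8-\beta\pm\xi)/8}$ are at most $1/50$. The concavity of the logarithm gives

$$
\mathbb E\,\psi(r+\beta+\xi,a+\tfrac38)-\beta\le r+8\log\Big(1+\tfrac1{50}\big(e^{-r/4}+e^{(a-r)/8}\big)\Big)\le\psi(r,a). \tag{3.5}
$$

This settles $u=(1,0)$. Replacing $(r,\xi)$ by $(-r,-\xi)$ settles $u=(0,1)$, and (3.4) is proved.

Let now $r=0$ and $t_k\le2/3$, so that $a_k\le0$. By (3.4), the expression in braces in (3.3) is at least $\mathbb E|\xi|-1/2>0.46$ at $u=0$. By (3.5), it is at most $16/50=0.32$ at the other two vertices. By convexity, $u=0$ is its only maximizer.

The first equation in (3.2) now shows that, in closed loop, $\zeta=0$ and $u^h=0$ on $[0,2/3]$. Hence $\int_0^1\ell\,dt\ge|\zeta(1)|+1/3$. We also have $\int_0^1\ell\,dt\ge1/2>1/8+1/3$. Since $G(r)\le\max\{|r|,1/8\}$, we obtain $J^{0,x}(u^h)\ge1/3$. The constant control $(1,0)$ has cost $0$, so $V(0,x)\le0$. $\square$

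**Remark 3.2.** There is no conflict with ([3], Thm. 5.2), which applies to (3.1). The same feedbacks, evaluated along the Euler trajectory, do give a minimizing sequence.

### 3.2. Failure on an open set of initial states

The initial states in Theorem 3.1 form a null set, and the noise is a special one. We now remove both restrictions, at the price of controlling the intensity of the noise.

Let $\Gamma:\mathbb R^d\to\mathbb R^{d\times m}$ be of class $C_b^\infty$, that is, smooth and bounded together with all its derivatives. We say that a control problem is *driven by $\Gamma$* if it satisfies **(A)**, its state is $y=(x,x')\in\mathbb R^d\times\mathbb R^{n-d}$, and

$$
\sigma(t,y,u)=c(t,u)\begin{pmatrix}\Gamma(x)\\0\end{pmatrix}
$$

for a scalar function $c$. Let $S^\Gamma_{ij}$ and $B^\Gamma_{ij}$ be the vectors of Section 2.1 associated with $\Gamma$. A *curved local first integral* of $\Gamma$ is a smooth function $z$, defined near some point $x_0$, such that

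$$
\Gamma^\top\nabla z=0\ \text{ near }x_0,\qquad \nabla z(x_0)\cdot S^\Gamma_{ij}(x_0)\ne0\ \text{ for some }i,j. \tag{3.6}
$$

**Theorem 3.3.** *Suppose that $\Gamma\in C_b^\infty$ has a curved local first integral. Then there exist a horizon $T>0$, a problem driven by $\Gamma$ with $n=d+3$ and $C_b^\infty$ data, a non-empty open set $\mathcal O\subset\mathbb R^n$, and constants $c_0,h_0>0$ with the following property. For all $y\in\mathcal O$, all $h\le h_0$ and every optimal feedback of the Euler scheme,*

$$
J^{0,y}(u^h)\ge V(0,y)+c_0 .
$$

*Proof.* Let $\mathbb B_\rho$ be the open ball of center $x_0$ and radius $\rho$. After multiplication by a cutoff function, $z\in C_c^\infty(\mathbb R^d)$ and $\Gamma^\top\nabla z=0$ on some $\mathbb B_{3\rho}$. Put $Q:=\Gamma^\top D^2z\,\Gamma$. Differentiating $\nabla z\cdot\Gamma_j=0$ along $\Gamma_i$ and symmetrizing, we get $Q_{ij}(x_0)=-\nabla z(x_0)\cdot S^\Gamma_{ij}(x_0)$. Thus $Q(x_0)\ne0$. For a standard Gaussian vector $Z\in\mathbb R^m$, set

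$$
\xi(x,Z):=\tfrac12\big(Z^\top Q(x)Z-\operatorname{tr}Q(x)\big),\qquad \mu(x):=\mathbb E|\xi(x,Z)|.
$$

Reducing $\rho$, we find $\kappa\in(0,1/10]$ such that $\mu\ge10\kappa$ on $\mathbb B_{2\rho}$. We also note that

$$
|\Gamma^\top\nabla z(\tilde x)|\le C|\tilde x-x|^2\qquad\text{for all }x\in\mathbb B_{2\rho},\ \tilde x\in\mathbb R^d. \tag{3.7}
$$

*The problem.* The constants $\delta\in(0,1/12]$, $A>0$ and $\Lambda>0$ will be chosen in this order. Let $T=6\delta$ and take smooth functions of time such that

- $\alpha\ge0$, $\alpha=0$ on $[0,\delta]$, and $\alpha=\Lambda$ on $[2\delta,T]$;
- $\beta\ge0$ is supported in $(2\delta,3\delta)$, and $\int\beta\,dt=A$;
- $0\le\eta\le1$, $\eta=0$ on $[0,3\delta]$, and $\eta=1$ on $[4\delta,T]$.

Let $\Theta\in C_b^\infty(\mathbb R)$ be nondecreasing, with $\Theta(r)=r$ on $[-1,1]$ and $|\Theta(r)|\le|r|$. The state is $y=(x,w,s,\phi)\in\mathbb R^d\times\mathbb R^3$ and the control is $u=(a,v_1,\dots,v_5)\in\{0,1\}\times[0,1]^5$. With $c:=a\,\eta(t)$ and $\zeta:=z(x)-w$, the data are

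$$
\begin{aligned}
dx&=c\,\Gamma(x)\,dW, & dw&=\big(\tfrac12c^2\operatorname{tr}Q(x)+v_1-v_2\big)dt,\\
ds&=(c^2+v_3-v_4)\,dt, & d\phi&=(4\pi/\delta)\,v_5\,dt,
\end{aligned}
$$

$$
\begin{aligned}
\ell&=\alpha(t)(v_1+v_2+v_3+v_4)+\beta(t)\big(\Theta(\zeta)^2+\Theta(s)^2\big)+\kappa\,t\,c^2\,\Theta(s)^2,\\
g&=\kappa\,\Theta(s)^2-\Theta(s)\Theta(\zeta)\cos\phi .
\end{aligned}
$$

Observe that $\ell\ge0$. We say that a control *does not steer* when $v_1=\dots=v_4=0$. Finally, let

$$
\mathcal O:=\{x\in\mathbb B_\rho,\ |\zeta|<\delta/2,\ |s|<\delta/2\},
$$

and assume from now on that $h<\delta/4$.

*Step 1: a lower bound for the final cost.* Start at a grid time from a state with $x\in\mathbb B_\rho$ and $|s|\le1/2$, and use an adapted control that does not steer. Let $\tau\le3\delta$ be the total amount of noise used, namely $\tau=\int c^2dt$ for the SDE and $\tau=h\sum_k c_k^2$ for the scheme. In both cases $s_T=s+\tau$.

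For the SDE, $d\zeta=c\,\nabla z\cdot\Gamma\,dW$. For the scheme,

$$
\zeta_{k+1}-\zeta_k=c_k\nabla z(x_k)\cdot\Gamma(x_k)\Delta W_{k+1}+hc_k^2\,\xi\big(x_k,\Delta W_{k+1}/\sqrt h\big)+R_{k+1}, \tag{3.8}
$$

where $|R_{k+1}|\le Cc_k^2|\Delta W_{k+1}|^3$ and the first two terms are martingale increments.

Let $x^*$ be the largest distance between the $x$-component and its starting value. In both cases the Burkholder–Davis–Gundy inequality gives $\mathbb E(x^*)^{2q}\le C\,\mathbb E\tau^q$ for $q=2,3$. By (3.7) and Hölder's inequality,

$$
\mathbb E(\zeta_T-\zeta)^2\le C\,\mathbb E\big[\tau(x^*)^4+h\tau\big]\le C_0\,\mathbb E\big[\tau^3+h\tau\big],
$$

where $C_0$ depends only on $\Gamma$, $z$ and $\rho$. On the other hand, since $|s_T|\le1$,

$$
g\ge\frac\kappa2s_T^2-\frac{\zeta_T^2}{2\kappa}\ge\frac\kappa4\tau^2-\frac\kappa2s^2-\frac{\zeta^2+(\zeta_T-\zeta)^2}{\kappa}.
$$

Fix $\delta$ so that $3\delta C_0/\kappa\le\kappa/16$, and use $C_0h\tau/\kappa\le\kappa\tau^2/16+Ch^2$. For both systems we obtain

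$$
\mathbb E\,g\ge\frac\kappa8\,\mathbb E\tau^2-C_1(s^2+\zeta^2+h^2), \tag{3.9}
$$

where $C_1$ depends only on $C_0$ and $\kappa$. We set $A:=C_1(2+\kappa^{-2})$.

*Step 2: the closed loop state comes within $\kappa h$ of $\{s=\zeta=0\}$.* The variables $w$ and $s$ do not appear in the coefficients of the dynamics. Hence $V^h_k$ is Lipschitz continuous in each of them, with a constant $L_0$ independent of $\alpha$ and $h$. Fix $\Lambda>L_0$. Then no minimizer in (2.3) steers when $t_k\ge2\delta$. Indeed, setting $v_1,\dots,v_4$ to zero saves $h\Lambda\sum_{i\le4}v_i$ and costs at most $hL_0\sum_{i\le4}v_i$.

From $y\in\mathcal O$ one can bring $(s,\zeta)$ to $(0,0)$ before time $\delta$ and use $u=0$ afterwards. Therefore

$$
V(0,y)\le0,\qquad V^h_0(y)\le0 .
$$

Let $k_1$ be the first index with $t_{k_1}\ge2\delta$. On $[0,t_{k_1}]$ there is no noise and the scheme is exact. Since $\ell\ge0$, it follows from (2.3) that $V^h_{k_1}(y^h(t_{k_1}))\le0$.

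An optimal continuation does not steer, so it keeps $(x,w,s)$ constant on the support of $\beta$. For small $h$ we have $h\sum_k\beta(t_k)\ge C_1(1+\kappa^{-2})$. Together with (3.9), this shows that the values $s,\zeta$ at time $t_{k_1}$ satisfy $0\ge C_1\kappa^{-2}(s^2+\zeta^2)-C_1h^2$, that is,

$$
s(t_{k_1})^2+\zeta(t_{k_1})^2\le\kappa^2h^2. \tag{3.10}
$$

*Step 3: the feedback switches the noise on.* We claim that, for small $h$, every minimizer in (2.3) has $a=1$ whenever

$$
4\delta\le t_k\le5\delta,\qquad x\in\mathbb B_{2\rho},\qquad|\zeta|\le\kappa h,\qquad-\kappa h\le s\le\tfrac12. \tag{3.11}
$$

Suppose that some minimizer $u_k$ has $a=0$. The next state is then deterministic. We can therefore complete $u_k$ to an optimal control $(u_k,\dots,u_{N-1})$ that does not steer and does not depend on $\Delta W_{k+1}$.

Consider the control that performs $u_{k+1},\dots,u_{N-1}$ one step earlier, as the same functions of the correspondingly shifted increments, and performs $u_k$ at the last step. The dynamics is autonomous after time $4\delta$, and $u_k$ only translates $\phi$. So the law of the final state is unchanged, while the running cost decreases by

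$$
\kappa h^2\,\mathbb E\sum_{j>k}a_j\Theta(s_j)^2 .
$$

By optimality this quantity vanishes, so the original control switches the noise on only when $s_j=0$. If $s\ne0$ it never does, and if $s=0$ it does so at most once. Using (3.8) in the second case,

$$
V^h_k(y)\ge\kappa s^2-\kappa h|s|\quad\text{if }s\ne0,\qquad V^h_k(y)\ge-h^2\big(\mu(x)+\kappa+o(1)\big)\quad\text{if }s=0. \tag{3.12}
$$

Here and below, $o(1)$ is uniform over (3.11).

Now consider the following competitor. It switches the noise on for the first $j\in\{1,2\}$ steps, then switches it off and turns $\phi$ so that finally $\zeta\cos\phi=|\zeta|$. At least $\delta/2$ units of time remain for this rotation, which is enough.

By (3.7) and (3.8), $(\zeta_{k+j}-\zeta)/h$ is within $O(\sqrt h)$ in $L^2$ of a sum of $j$ independent copies of the centered variable $\xi(x,Z)$. By Jensen's inequality, the mean absolute value of this sum is at least $\mu(x)$. Since $|\Theta(r)|\ge|r|-r^2$,

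$$
\mathbb E|\Theta(\zeta_{k+j})|\ge h\big(\mu(x)-\kappa-o(1)\big).
$$

If $s\ne0$, take $j=1$ and note that $|s|\le s+h$. The cost of the competitor minus the bound in (3.12) is at most

$$
\kappa\big((s+h)^2-s^2\big)+\kappa hs^2+\kappa h|s|-(s+h)h\big(\mu-\kappa-o(1)\big)\le(s+h)h\big(5\kappa-\mu+o(1)\big).
$$

If $s=0$, take $j=2$. The difference is then at most

$$
5\kappa h^2-2h^2\big(\mu-\kappa-o(1)\big)+h^2\big(\mu+\kappa+o(1)\big)=h^2\big(8\kappa-\mu+o(1)\big).
$$

Since $\mu\ge10\kappa$, both quantities are negative for small $h$. This contradiction proves the claim.

*Step 4: conclusion.* After time $t_{k_1}$ the closed loop control does not steer. Thus $s$ is nondecreasing and at most $\kappa h+3\delta\le1/2$, and $\zeta$ is constant as long as $x$ stays in $\mathbb B_{2\rho}$. By (3.10) and Step 3, either $x$ leaves $\mathbb B_{2\rho}$, or $a=1$ on $[4\delta+h,5\delta]$. In the notation of Step 1, applied from time $t_{k_1}$,

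$$
1\le\mathbb P(x^*\ge\rho)+\mathbb P(\tau\ge\delta/2)\le\big(C\rho^{-4}+4\delta^{-2}\big)\,\mathbb E\tau^2 .
$$

So $\mathbb E\tau^2$ is bounded below by a positive constant. By (3.9) and (3.10),

$$
J^{0,y}(u^h)\ge\frac\kappa8\,\mathbb E\tau^2-2C_1h^2 .
$$

As $V(0,y)\le0$, the theorem follows. $\square$

## 4. Differentiability of the value function along trajectories

Both counterexamples exploit a kink of the value function. We now identify directions in which no trajectory can see a kink for a positive amount of time. Assumption **(A)** is in force.

The first lemma is a pointwise form of the classical fact that $V$ is regular in the directions of the noise (see [15], Chap. 4, and [16]).

**Lemma 4.1.** *Let $t\in(0,T]$ and $y\in\mathbb R^n$. Any two elements of $D^+V(t,y)$ differ by a vector orthogonal to $H(t,y)$. Moreover, there is a finite constant $L(t,y)$, Borel in $y$, with the following property. If $v\in H(t,y)$, $e\in\mathbb R^n$, $p\in D^+V(t,y)$ and $p'\in D^+V(t',y+v+e)$, then*

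$$
(p'-p)\cdot e\le L(t,y)|v|^2+C\big(|e|^2+|t-t'|\big). \tag{4.1}
$$

*Proof.* The function $\varphi(v):=V(t,y)+p\cdot v+C|v|^2-V(t,y+v)$ is convex and nonnegative. Fix $u\in U_{ad}$ and $\tau\in(0,t]$, and write $\sigma=\sigma(t,y,u)$. The DPP with the constant control $u$ on $[t-\tau,t]$, together with Lemma 2.2, gives

$$
V(t,y)\le\mathbb E\,V(t,y+\sqrt\tau\,\sigma Z)+C\tau,
$$

where $Z$ is standard Gaussian. Hence $\mathbb E\varphi(\sqrt\tau\sigma Z)\le C\tau$.

If $|\xi|=\sqrt\tau$, convexity bounds $\varphi(\sigma\xi)$ by the mean of $\varphi(\sigma\,\cdot)$ over the ball of center $\xi$ and radius $\sqrt\tau$. As $\varphi\ge0$, this mean is at most $C\,\mathbb E\varphi(\sqrt\tau\sigma Z)$. Thus $\varphi(\sigma\xi)\le C|\xi|^2$ for $|\xi|^2\le t$. Since $V$ is Lipschitz continuous, the bound extends to all $\xi$, with a constant depending on $t$.

Choose a basis of $H(t,y)$ among the vectors $\sigma_i(t,y,u)$. This can be done measurably in $y$, using a countable dense set of controls. By convexity, $\varphi(v)\le L_1(t,y)|v|^2$ on $H(t,y)$, and so

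$$
V(t,y+v)\ge V(t,y)+p\cdot v-L_1(t,y)|v|^2,\qquad v\in H(t,y). \tag{4.2}
$$

Comparing (4.2) with the upper bound given by another element of $D^+V(t,y)$ proves the first assertion. Next, by Lemma 2.2,

$$
\begin{aligned}
V(t,y+v)&\le V(t',y+v+e)-p'\cdot e+C\big(|e|^2+|t-t'|\big)\\
&\le V(t,y)+p\cdot(v+e)-p'\cdot e+C\big(|v|^2+|e|^2+|t-t'|\big).
\end{aligned}
$$

Together with (4.2), this yields (4.1). $\square$

To treat the brackets we need limits of trajectories. A *relaxed trajectory* from $x$ is a pair $(X,\mu)$ on a filtered probability space satisfying the usual conditions. Here $\mu_t$ is a progressively measurable process of probability measures on $U_{ad}$, and

$$
X_t=x+\int_0^t\!\!\int f(s,X_s,u)\,\mu_s(du)\,ds+\sum_{i=1}^m\int_0^t\!\!\int\sigma_i(s,X_s,u)\,M^i(ds,du),
$$

where $M^1,\dots,M^m$ are orthogonal continuous martingale measures with intensity $\mu_s(du)ds$. Its *occupation measure* is defined by

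$$
\int\varphi\,d\nu:=\mathbb E\int_0^T\!\!\int\varphi(t,X_t,u)\,\mu_t(du)\,dt .
$$

We shall use the following compactness theorem (see [8], and [7] for the representation by martingale measures). For every sequence $(u^j)$ in $\mathcal U^0_{ad}$, a subsequence of $\big(y^{0,x}_{u^j},\delta_{u^j(t)}(du)dt\big)$ converges in law to $(X,\mu_t(du)dt)$ for some relaxed trajectory $(X,\mu)$.

**Theorem 4.2.** *Assume* **(A)** *and let $\nu$ be the occupation measure of a relaxed trajectory. For $\nu$-almost every $(t,y,u)$, any two elements of $D^+V(t,y)$ differ by a vector orthogonal to*

$$
\mathcal H(t,y,u):=H(t,y)+\operatorname{span}\{B_{ij}(t,y,u):\ 1\le i,j\le m\}.
$$

The idea is to make the noise follow a small loop by a change of measure, as in the support theorem of Stroock and Varadhan [19]. The loop moves the state across the kink by more than (4.1) allows.

*Proof.* In view of Lemma 4.1, it suffices to treat one bracket, say $B_{12}$. Suppose that the assertion fails for it on a set of positive $\nu$-measure.

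*Step 1: localization.* Consider the tuples $(t_0,y_0,u_0,p_0,p_0')$ such that $p_0,p_0'\in D^+V(t_0,y_0)$ and

$$
\kappa:=(p_0'-p_0)\cdot b_0>0,\qquad\text{where } b_0:=B_{12}(t_0,y_0,u_0).
$$

To each of them attach $\varepsilon:=\kappa/C_2$, where $C_2$ is a large constant depending only on the data. Let $U_0$ be the set of $u\in U_{ad}$ with $|u-u_0|\le\varepsilon$. Let $K$ be the closed set of those $(t,y)$ within distance $\varepsilon$ of $(t_0,y_0)$ for which both $p_0$ and $p_0'$ are within distance $\varepsilon$ of $D^+V(t,y)$.

By the Lindelöf property, countably many of the sets $K\times U_0$ cover the exceptional set. We fix one with $\nu(K\times U_0)>0$. A superscript $0$ will denote evaluation at $(t_0,y_0,u_0)$.

Set $\gamma_s:=\mu_s(U_0)$ and $\Sigma_s:=\int_{U_0}\sigma(s,X_s,u)\,\mu_s(du)$. By Lebesgue's differentiation theorem and Fubini's theorem, there exist $t\in(0,T)$ and $\Lambda\ge1$ such that the following event has positive probability:

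$$
(t,X_t)\in K,\qquad \gamma_t\ge1/\Lambda,\qquad L(t,X_t)\le\Lambda,\qquad \lim_{\tau\downarrow0}\omega_\tau=0,
$$

where

$$
\omega_\tau:=\frac1\tau\int_t^{t+2\tau}\big(|\gamma_s-\gamma_t|+|\Sigma_s-\Sigma_t|+\mathbf 1_{K^c}(s,X_s)\big)\,ds .
$$

This event belongs to $\mathcal F_{t+}=\mathcal F_t$. Conditioning on it preserves the dynamics after time $t$, so we may assume that it has probability one. Write $y:=X_t$, and let $\Pi$ be the orthogonal projection onto $H(t,y)^\perp$.

*Step 2: the change of measure.* Let $c:[0,2]\to\mathbb R^m$ start at $0$ and run once counterclockwise, at constant speed during $[0,1]$, around the unit square in the plane of the first two coordinates. Let $c=0$ on $[1,2]$. Then $\int c_1\,dc_2=1=-\int c_2\,dc_1$, so

$$
\sum_{i,j}(D_y\sigma^0_j)\sigma^0_i\int_0^1c_i\,dc_j=b_0. \tag{4.3}
$$

For $R\ge1$ and small $\tau>0$, put

$$
\rho:=R\sqrt\tau,\qquad \lambda_s:=\frac{\rho}{\gamma_t\tau}\,c'\Big(\frac{s-t}\tau\Big).
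$$

Let $\mathbb Q$ be the probability whose density is the stochastic exponential of $\sum_i\int_t^{t+2\tau}\!\int_{U_0}\lambda^i_s\,M^i(ds,du)$. Under $\mathbb Q$, the process $X$ has the additional drift $\Sigma_s\lambda_s$.

The quadratic variation of this stochastic integral is at most $16\Lambda^2R^2$, so the density is bounded in $L^2$ uniformly in $\tau$. As $\omega_\tau$ is bounded, it follows that $\mathbb E_{\mathbb Q}\,\omega_\tau^2\to0$.

In what follows $C$ depends only on the data, and $o(1)$ refers to $\tau\to0$ with $\varepsilon,\Lambda,R$ fixed. On $[t,t+2\tau]$ the original drift and the $\mathbb Q$-martingale part of $X$ have size $C\sqrt\tau=C\rho/R$. Hence, with $\bar\sigma:=\Sigma_t/\gamma_t$,

$$
\Big\|\sup_{t\le s\le t+2\tau}\Big|X_s-y-\rho\,\bar\sigma\,c\Big(\frac{s-t}\tau\Big)\Big|\Big\|_{L^2(\mathbb Q)}\le\rho\Big(\frac CR+o(1)\Big). \tag{4.4}
$$

Note that $|\bar\sigma-\sigma^0|\le C\varepsilon$.

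*Step 3: the transversal displacement.* Let $e_s:=\Pi(X_s-y)$. Since $\Pi\sigma(t,y,u)=0$ for every $u$, we have, for $s\in[t,t+2\tau]$,

$$
\begin{aligned}
|\Pi\sigma(s,X_s,u)|&\le C\big(|X_s-y|+\tau\big) &&\text{for }u\in U_{ad},\\
\big|\Pi\sigma_j(s,X_s,u)-\Pi D_y\sigma_j^0\,(X_s-y)\big|&\le C\big(\varepsilon|X_s-y|+|X_s-y|^2+\tau\big) &&\text{for }u\in U_0 .
\end{aligned}
$$

By the first bound and (4.4), the $\mathbb Q$-martingale part of $e$ and the contribution of $f$ are at most $\rho^2(C/R+o(1))$ in $L^1(\mathbb Q)$.

Next, $\int\gamma_s|\lambda_s|\,ds\le4\rho(1+\Lambda\omega_\tau)$. By the second bound, the additional drift therefore contributes

$$
\sum_j\int_t^{t+\tau}\gamma_s\,\Pi D_y\sigma^0_j\,(X_s-y)\,\lambda^j_s\,ds,
$$

up to an error $\rho^2(C\varepsilon+o(1))$ in $L^1(\mathbb Q)$. In this integral we replace $\gamma_s$ by $\gamma_t$, and then $X_s-y$ by $\rho\,\sigma^0c((s-t)/\tau)$. Using (4.3) and (4.4), we obtain

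$$
\mathbb E_{\mathbb Q}\sup_{t+\tau\le s\le t+2\tau}\big|e_s-\rho^2\,\Pi b_0\big|\le\rho^2\Big(C\varepsilon+\frac CR+o(1)\Big). \tag{4.5}
$$

*Step 4: the contradiction.* On the event $\{\omega_\tau<1\}$, whose $\mathbb Q$-probability tends to one, there is a time $s\in[t+\tau,t+2\tau]$ with $(s,X_s)\in K$. By (4.4), (4.5) and Markov's inequality, for small $\tau$ we can choose an outcome and such a time $s$ for which

$$
|X_s-y|\le C\rho/R,\qquad|e_s-\rho^2\Pi b_0|\le C\rho^2(\varepsilon+1/R).
$$

Take $p,\tilde p\in D^+V(t,y)$ within distance $\varepsilon$ of $p_0,p_0'$ respectively, and $p'\in D^+V(s,X_s)$ within distance $\varepsilon$ of $p_0'$. By Lemma 4.1,

$$
(\tilde p-p)\cdot\Pi b_0=(\tilde p-p)\cdot b_0\ge\kappa-C\varepsilon .
$$

Apply (4.1) with $e=e_s$ and $v=X_s-y-e_s\in H(t,y)$, and divide by $\rho^2$. Since $|p'-\tilde p|\le2\varepsilon$, this gives

$$
\kappa-C\varepsilon-\frac CR\le\frac{C\Lambda}{R^2}+o(1).
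$$

Letting $\tau\to0$ and then $R\to\infty$, we find $\kappa\le C\varepsilon=C\kappa/C_2$. This is false once $C_2>C$. $\square$

## 5. Convergence

We continue to assume **(A)**. For $u\in U_{ad}$, the error made in one step by trusting the scheme is measured by

$$
\varepsilon^h_k(y,u):=\frac1h\,\mathbb E\Big[V^h_{k+1}\big(y_u^{t_k,y}(t_{k+1})\big)-V^h_{k+1}\big(\Phi_k(y,u)\big)\Big].
$$

We call a point $(t,y,u)$ *regular* if any two elements of $D^+V(t,y)$ differ by a vector orthogonal to all the vectors $B_{ij}(t,y,u)$ and $(1-\vartheta)S_{ij}(t,y,u)$.

**Lemma 5.1.** *We have $|\varepsilon^h_k|\le C$. If $h\to0$ and $(t_k,y_h,u_h)$ converges to a regular point $(t,y,u)$, then $\limsup\varepsilon^h_k(y_h,u_h)\le0$.*

*Proof.* Let $A_{ij}$ be the Lévy areas of $W$ on $[t_k,t_{k+1}]$. By the Itô–Taylor formula ([13], Chap. 5), the difference $D$ between the exact and the discrete transitions is

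$$
D=\sum_{i<j}B_{ij}A_{ij}+\frac{1-\vartheta}2\sum_{i,j}S_{ij}\big(\Delta W^i_{k+1}\Delta W^j_{k+1}-h\delta_{ij}\big)+O(h^{3/2})
$$

in $L^2$, uniformly in the starting point and the control. The first assertion follows from Lemma 2.2(i).

For the second one, we evaluate $B_{ij}$ and $S_{ij}$ at the limit point. This gives $D=h\eta_h+o(h)$ in $L^2$, where $\eta_h$ is centered, is bounded in $L^2$, and takes values in the span of the vectors $B_{ij}(t,y,u)$ and $(1-\vartheta)S_{ij}(t,y,u)$.

Let $q_h$ be the element of least norm of $D^+V^h_{k+1}(\Phi_k(y_h,u_h))$, and fix $p\in D^+V(t,y)$. By semiconcavity,

$$
\varepsilon^h_k(y_h,u_h)\le\mathbb E[q_h\cdot\eta_h]+o(1)=\mathbb E[(q_h-p)\cdot\eta_h]+o(1).
$$

Since the limit point is regular, $|(q_h-p)\cdot\eta_h|\le\operatorname{dist}(q_h,D^+V(t,y))\,|\eta_h|$. This distance is bounded, and it tends to zero in probability by (2.5). $\square$

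**Theorem 5.2.** *Assume* **(A)**.

(i) *If*

$$
S_{ij}(t,y,u)\in\mathcal H(t,y,u)\qquad\text{for all }i,j\text{ and all }(t,y,u)\in[0,T]\times\mathbb R^n\times U_{ad}, \tag{5.1}
$$

*then the Euler scheme is consistent in closed loop at every initial state.*

(ii) *The corrected scheme is consistent in closed loop at every initial state, whether or not (5.1) holds.*

*Proof.* We write (2.3) at the points $y^h(t_k)$, take expectations and sum over $k$. Replacing the integral of $\ell$ by its Riemann sum costs $O(\sqrt h)$, so

$$
J^{0,x}(u^h)-V^h_0(x)=h\sum_{k=0}^{N-1}\mathbb E\,\varepsilon^h_k\big(y^h(t_k),u^h(t_k)\big)+O(\sqrt h). \tag{5.2}
$$

Let $\nu^h$ be $h$ times the sum over $k$ of the laws of $(t_k,y^h(t_k),u^h(t_k))$. We have $\mathbb E|y^h(t)-y^h(t_k)|\le C\sqrt h$ on $[t_k,t_{k+1}]$. By the compactness theorem recalled in Section 4, every sequence $h\to0$ therefore has a subsequence along which $\nu^h$ converges weakly to the occupation measure $\nu$ of a relaxed trajectory.

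In both cases (i) and (ii), Theorem 4.2 shows that $\nu$-almost every point is regular. We represent $\nu^h/T$ and $\nu/T$ by almost surely convergent random variables, and apply Lemma 5.1 and Fatou's lemma. It follows that the upper limit of (5.2) is nonpositive. Since $V^h_0(x)\to V(0,x)$ and $J^{0,x}(u^h)\ge V(0,x)$, the proof is complete. $\square$

**Remark 5.3.** Condition (5.1) is pointwise and requires no uniformity. It holds in each of the following cases:

- $n=1$;
- the range of $\sigma(t,y,u)$ does not depend on $y$;
- the ranges corresponding to the different controls together span $\mathbb R^n$;
- for each control, the noise fields and their first brackets span $\mathbb R^n$.

The corrected scheme uses only the increments of $W$, so in general its strong order is $1/2$, like that of the Euler scheme [5]. Assertion (ii) is thus not a consequence of a better pathwise accuracy.

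Combining Theorems 3.3 and 5.2, we obtain a characterization.

**Corollary 5.4.** *Let $\Gamma\in C_b^\infty(\mathbb R^d;\mathbb R^{d\times m})$. Suppose that the distribution $\mathcal D:=\operatorname{span}\{\Gamma_i,[\Gamma_i,\Gamma_j]\}$ has constant rank and is involutive. The following statements are equivalent.*

(a) *$S^\Gamma_{ij}(x)\in\mathcal D(x)$ for all $x$, $i$ and $j$.*

(b) *For every problem driven by $\Gamma$, the Euler scheme is consistent in closed loop at every initial state.*

(c) *For every problem driven by $\Gamma$, it is consistent in closed loop at a dense set of initial states.*

*Proof.* For a problem driven by $\Gamma$ we have $S_{ij}=c^2(S^\Gamma_{ij},0)$ and $B_{ij}=c^2(B^\Gamma_{ij},0)$. Hence (a) implies (5.1), and therefore (b). Clearly (b) implies (c).

Suppose that (a) fails at $x_0$. Choose a vector orthogonal to $\mathcal D(x_0)$ but not to some $S^\Gamma_{ij}(x_0)$. By the Frobenius theorem, it is the gradient at $x_0$ of a local first integral $z$ of $\mathcal D$. Then (3.6) holds, and Theorem 3.3 contradicts (c). $\square$

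**Remark 5.5.** The corollary applies to every nonvanishing $C_b^\infty$ scalar noise ($m=1$). In that case (a) says that $(D\Gamma)\Gamma$ is parallel to $\Gamma$, that is, that the integral curves of $\Gamma$ lie on straight lines.

For a general $\Gamma\in C_b^\infty$, condition (a) remains sufficient for (b). The same proof shows that (c) fails if some $S^\Gamma_{ij}$ lies outside the full Lie algebra generated by the $\Gamma_i$, at a point near which this algebra has constant rank. The intermediate case, in which $S^\Gamma_{ij}$ is reached only by brackets of length at least three, is left open.

## Appendix

*Proof of Lemma 2.2.* By backward induction, the expression minimized in (2.3) is bounded and continuous in $(y,u)$. Since $U_{ad}$ is compact, Borel minimizers exist. Conditioning on one step at a time shows that every adapted discrete control costs at least $V^h_k(y)$, with equality for an optimal feedback evaluated along the scheme. So, for both values of $\vartheta$, $V^h_k$ is the infimum of the discrete cost over a set of controls that does not depend on $y$.

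Fix such a control. The derivative $Y_j$ of the discrete state with respect to the initial state satisfies

$$
Y_{j+1}=(I+hF_j+G_{j+1})Y_j .
$$

Here $F_j$ is bounded and adapted, and $G_{j+1}$ is conditionally centered, with conditional moments of order $q$ at most $C_qh^{q/2}$. The second derivative satisfies the same recursion with a source term $(hF_j'+G_{j+1}')(Y_j,Y_j)$, where $F'$ and $G'$ have the same properties. For $\vartheta=1$ this uses the third derivatives of $\sigma$.

The Burkholder and Grönwall inequalities bound the fourth moments of the first derivative and the second moments of the second derivative. Hence the discrete cost has bounded gradient and Hessian in the initial state, uniformly in $h$ and in the control. Taking the infimum proves (i) for $V^h_k$. For $\vartheta=0$, compare ([3], Lem. 3.1 and Thm. 4.2).

For $\vartheta=0$, assertion (ii) is contained in ([3], Thm. 5.2). The additional terms of the corrected scheme are martingale increments with variance at most $Ch^2$. By Grönwall's inequality, the states of the two schemes driven by the same control differ by at most $C\sqrt h$ in $L^2$, and the same bound holds for their value functions. This proves (ii) for $\vartheta=1$. Assertion (i) for $V$ follows by passing to the limit.

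Finally, let $s<t$ and $\delta=t-s$. Restricting a control in $\mathcal U^s_{ad}$ to $[s,T-\delta]$ and translating it in time, together with the Brownian motion, gives a control for the problem starting at $t$. Every control of the latter problem arises in this way. Since the data are Lipschitz continuous in time, the corresponding states differ by at most $C\delta$ in $L^2$. By Itô's formula applied to $g$, the remaining interval $[T-\delta,T]$ changes the cost by at most $C\delta$. This proves (iii). $\square$
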